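# On persistently noncritical Lagrange multipliers in tame composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noncriticality of a Lagrange multiplier can be destroyed by arbitrarily small changes of the data. Benko and Mehlitz proposed robust variants, based on the limiting coderivative or the strict graphical derivative, and expected them to differ. We call such a property persistent if it holds at all nearby primal-dual solutions of all $C^2$-close problems. We study it for composite problems whose outer function is convex and definable in an o-minimal structure, e.g., semialgebraic. Suppose that the multiplier is degenerate, as every nonunique one is, or that the primal point is a local minimizer. Then the two persistent notions coincide, they are equivalent to a uniform two-point error bound, and they hold exactly under one of two definiteness conditions. The first is strong variational sufficiency. The second is its concave counterpart, which is needed only for nonunique, strictly complementary multipliers. No constraint qualification, calmness, or decomposability is assumed. It follows that the Aubin property and strong regularity of the KKT system are equivalent at local minimizers of these problems. In nonlinear semidefinite programming, the two notions coincide even without persistence.

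**MSC (2020).** 49J52 · 49J53 · 90C22 · 90C31

## 1 Introduction

We consider the composite problem

$$\min_x\ f_0(x)+g(F(x)),\tag{CP}$$

where $f_0\colon\mathbb R^n\to\mathbb R$ and $F\colon\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $g$ is proper, lower semicontinuous (lsc), and convex. With the Lagrangian $\mathcal L(x,y):=f_0(x)+\langle y,F(x)\rangle$, the canonically perturbed KKT system has the solution mapping

$$M(v,u):=\{(x,y)\mid\nabla_x\mathcal L(x,y)=v,\ y\in\partial g(F(x)+u)\}.$$

Fix a KKT pair $(\bar x,\bar y)\in M(0,0)$, let $\overline Y$ be the set of multipliers of $\bar x$, and put

$$\bar z:=F(\bar x),\qquad A:=F'(\bar x),\qquad H:=\nabla^2_{xx}\mathcal L(\bar x,\bar y).$$

Given a generalized derivative $\mathcal D$, the multiplier $\bar y$ is *$\mathcal D$-noncritical* if

$$Hd+A^\top\eta=0,\quad\eta\in\mathcal D(\partial g)(\bar z,\bar y)(Ad)\qquad\Longrightarrow\qquad d=0.\tag{1.1}$$

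For the graphical derivative, this is the usual noncriticality, which governs error bounds and the speed of Newton-type methods in nonlinear programming [11]. Beyond polyhedrality, its relation to error bounds involves further calmness-type conditions [9, 15], which Benko and Mehlitz [1] identified exactly.

In [1, Sections 3.4 and 5], they also point out that the graphical derivative is not robust, and they propose to replace it by the limiting graphical derivative, the limiting coderivative, or the strict graphical derivative. They expect the resulting notions to depend on this choice and leave their interrelations open. They further note that Rockafellar's strong variational sufficient condition [18] implies noncriticality.

Changing the derivative does not by itself make noncriticality stable, see Example 3.2. We therefore study multipliers for which (1.1) *persists* under $C^2$-small perturbations of $f_0$ and $F$. Our main result, Theorem 3.5, determines these multipliers for every convex definable $g$, provided that $\bar y$ is degenerate or $\bar x$ is a local minimizer. The coderivative and the strict graphical derivative then yield the same notion. This notion is equivalent to a uniform error bound, and it forces either strong variational sufficiency or a concave analogue of it. If the multiplier is unique or violates strict complementarity, strong variational sufficiency itself follows. This gives a converse to the implication noted in [1]. In the remaining case, a nondegenerate multiplier at a non-minimizer, the two notions can differ by an example of Ma and Sun [14].

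Two lines of earlier work are close to this result.

The first starts with Kojima [12]. For nonlinear programs where the Mangasarian–Fromovitz condition holds and linear independence fails, he showed that strong stability amounts to the strong second-order sufficient condition at all multipliers. His theorem is the model for ours; for links between variational sufficiency and stability, see also [2]. Theorem 3.5 concerns a single multiplier, and it starts from a coderivative test which a priori says nothing about uniqueness.

The second line is the equivalence of the Aubin property and strong regularity, both of which force nondegeneracy. It holds for polyhedral sets [4], at local minimizers of semidefinite programs [3], and for $C^2$-cone reducible sets [14]. For general convex $g$, Gfrerer and Outrata [8, Theorem 4.8] obtain it under an additional necessary condition for variational sufficiency. Theorem 3.5 is a counterpart of these results for degenerate multipliers, and it removes that additional condition at local minimizers when $g$ is definable.

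Section 2 describes the derivatives of $\partial g$ through the proximal mapping. Section 3 contains the main theorem, its proof, and a discussion. Section 4 treats the Aubin property and semidefinite programming, and Section 5 concludes.

## 2 Notation and preliminaries

### 2.1 Fundamental notation

We use the notation of [19]. The closed unit ball is $\mathbb B$. For a symmetric matrix $P$, we write $P^\dagger$ for its pseudoinverse and $\Pi_P$ for the orthogonal projector onto $\ker P$. A quadratic form on the zero space counts as both positive and negative definite. The following assumption is standing.

**Assumption 2.1.** The functions $f_0$ and $F$ are twice continuously differentiable. The function $g$ is proper, lsc, convex, and definable in an o-minimal structure over the real field.

This covers all semialgebraic convex functions that are proper and lsc, such as the nuclear norm and the indicator functions of semidefinite and second-order cones. It also covers the indicator function of the exponential cone. Neither $f_0$ nor $F$ has to be definable.

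We use the following consequences of cell decomposition [5]. All sets and mappings in this list are definable, and $\dim\emptyset:=-\infty$.

- **(D1)** A mapping on $\mathbb R^m$ is $C^2$ outside a closed set of dimension less than $m$. A set of dimension at most $m-1$ is a $C^1$ hypersurface near each of its points outside a set of dimension at most $m-2$.
- **(D2)** If $X\neq\emptyset$, then $\dim(\operatorname{cl}X\setminus X)<\dim X$.
- **(D3)** If the fibers of a mapping on $X$ over all points of $Z$ have dimension at least $j\ge0$, then $\dim Z+j\le\dim X$.
- **(D4)** A $C^1$ mapping on a manifold sends the points where its rank is less than $k$ to a set of dimension less than $k$.
- **(D5)** Almost every segment in $\mathbb R^m$ meets a given set of dimension at most $m-1$ finitely often and misses a given set of dimension at most $m-2$. Removing a closed set of the latter kind from an open ball leaves a connected set.

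### 2.2 Generalized derivatives and the proximal mapping

Let $\Gamma:=\operatorname{gph}\partial g$ and $\pi:=(I+\partial g)^{-1}$. The mapping $\pi$ is definable and nonexpansive, and it is the gradient of a convex function $\psi$. The mapping $w\mapsto(\pi(w),w-\pi(w))$ is a homeomorphism of $\mathbb R^m$ onto $\Gamma$. At the point of $\Gamma$ with parameter $w$, we denote the graphs of the derivatives of $\partial g$ as follows.

- The graphical derivative $D[w]$ is the tangent cone to $\Gamma$.
- The limiting graphical derivative $D^\sharp[w]$ is the outer limit of $D[w']$ as $w'\to w$.
- The strict graphical derivative $D_*[w]$ consists of the limits of $(a_j-a_j')/t_j$, where $t_j\downarrow0$ and $a_j,a_j'\in\Gamma$ tend to the point.
- The limiting coderivative $D^*[w]$ consists of the pairs $(\zeta,\eta)$ for which $(\eta,-\zeta)$ is a limiting normal to $\Gamma$.

We abbreviate $\pm D^*[w]:=D^*[w]\cup(-D^*[w])$.

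Let $O$ be the set of points near which $\pi$ is $C^1$. It is open and has full measure. Let $\mathcal J(w)$ be the set of limits of $\pi'(w_j)$ as $O\ni w_j\to w$, and put $\mathcal P(w):=\operatorname{conv}\mathcal J(w)$. These matrices are symmetric with eigenvalues in $[0,1]$. For any matrix $P$ of this kind, set

$$L_P:=\{(P\xi,\xi-P\xi)\mid\xi\in\mathbb R^m\},\qquad q_P(\zeta):=\sup_\xi\{2\langle\zeta,\xi\rangle-\langle P\xi,\xi\rangle\}-\|\zeta\|^2 .$$

The subspaces $L_P$ are those underlying the SC derivative of [7]. The function $q_P$ is nonnegative, equals $\langle(P^\dagger-I)\zeta,\zeta\rangle$ on $\operatorname{rge}P$, and is infinite elsewhere. It is convex in $P$ and jointly lsc in $(P,\zeta)$. Moreover, $q_P(\zeta)=\langle\zeta,\eta\rangle$ whenever $(\zeta,\eta)\in L_P$.

For $w,w'$ in an open ball $W$, integration along almost all nearby parallel segments gives the mean value formula

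$$\pi(w)-\pi(w')=P(w-w')\quad\text{for some }P\in\operatorname{cl}\operatorname{conv}\pi'(O\cap W).\tag{2.1}$$

**Lemma 2.2.** For each $w\in\mathbb R^m$,
$$\bigcup_{P\in\mathcal J(w)}L_P\subset D^*[w]\subset D_*[w]\subset\bigcup_{P\in\mathcal P(w)}L_P .$$

*Proof.* Put $\xi:=\zeta+\eta$. A linear change of coordinates and scalarization of the coderivative give

$$(\zeta,\eta)\in D_*[w]\iff\zeta\in D_*\pi(w)(\xi),\qquad(\zeta,\eta)\in D^*[w]\iff-\zeta\in\partial\langle-\xi,\pi\rangle(w).\tag{2.2}$$

This yields the first inclusion and, with (2.1), the last one.

The $C^1$ functions $(\psi(\cdot+t\xi)-\psi)/t$ converge uniformly to $\langle\xi,\pi\rangle$ as $t\downarrow0$. By [19, Corollary 8.47], each subgradient of $\langle\xi,\pi\rangle$ at $w$ is thus a limit of gradients $(\pi(w_j+t_j\xi)-\pi(w_j))/t_j$ with $w_j\to w$ and $t_j\downarrow0$. Since $D_*[w]=-D_*[w]$, the middle inclusion follows. ∎

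Definability allows us to connect the matrices $\pi'(w)$ without leaving the coderivative.

**Lemma 2.3.** There is a closed definable set $\Sigma\subset\mathbb R^m\setminus O$ with $\dim\Sigma\le m-2$ such that the following holds.

(a) Near each $w\notin O\cup\Sigma$, called a *wall point*, the set $\mathbb R^m\setminus O$ is a $C^1$ hypersurface, the *wall*. We have $\mathcal J(w)=\{P^-,P^+\}$, where $P^+-P^-$ is a nonzero multiple of $\nu\nu^\top$ and $\nu$ is normal to the wall. The restriction of $\pi$ to the wall is $C^1$, with derivative $P^\pm|_{\nu^\perp}$ at $w$.

(b) For all $w\notin\Sigma$ and $P\in\mathcal P(w)$, we have $L_P\subset\pm D^*[w]$.

*Proof.* Let $\Sigma$ be the closure of the set of points $w\notin O$ of the following three types:

- $\mathbb R^m\setminus O$ is not a $C^1$ hypersurface near $w$;
- $\mathcal J(w)$ is infinite;
- $\mathcal J(w)$ is a singleton.

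The first type has dimension at most $m-2$ by (D1). The same holds for the second type by (D3) and by (D2), applied to the graph of $\pi'$. If the third type had dimension $m-1$, then $\mathcal J$ would be single-valued, hence continuous, on an open set meeting $\mathbb R^m\setminus O$. By (2.1), $\pi$ would be $C^1$ there, which is impossible.

At a wall point, the limit values of $\pi'$ from either side form a connected finite set. So $\pi'$ extends continuously to the wall from each side, with values $P^-\neq P^+$. The directional derivative of $\pi$ at $w$ is $h\mapsto P^\pm h$ for $\pm\langle\nu,h\rangle\ge0$, because $\pi$ is Lipschitz. Hence the symmetric matrix $P^+-P^-$ vanishes on $\nu^\perp$, which is Hadamard's jump condition. This proves (a).

For (b), only wall points need an argument. The directional derivative of $\langle\xi,\pi\rangle$ is the maximum or the minimum of the linear functions $\langle P^\pm\xi,\cdot\rangle$, and replacing $\xi$ by $-\xi$ exchanges the two cases. In the case of the maximum, $P\xi$ is a regular subgradient for every $P\in\mathcal P(w)$. Now apply (2.2). ∎

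Put $\bar w:=\bar z+\bar y$, let $W_r$ be the open ball of radius $r$ around $\bar w$, and define

$$\mathcal P_r:=\operatorname{cl}\bigcup_{w\in W_r\setminus\Sigma}\mathcal P(w),\qquad\mathcal P_0:=\bigcap_{r>0}\mathcal P_r .$$

The mapping $\mathcal P$ is upper semicontinuous with nonempty compact convex values, and $W_r\setminus\Sigma$ is connected. Therefore each $\mathcal P_r$ is compact and connected, and so is $\mathcal P_0$. Moreover,

$$\mathcal J(\bar w)\subset\mathcal P_0\subset\mathcal P(\bar w),\qquad L_P\subset\pm D^*[\bar w]\quad\text{for all }P\in\mathcal P_0.\tag{2.3}$$

## 3 Persistent noncriticality versus definiteness

### 3.1 On persistence, degeneracy, and definiteness

An *$\varepsilon$-perturbation* of (CP) is a problem with the same $g$ and with $C^2$ data $(\tilde f_0,\tilde F)$ whose $C^2$ distance from $(f_0,F)$ on $\bar x+\mathbb B$ is less than $\varepsilon\in(0,1)$. Its solution mapping is denoted by $\tilde M$. A pair $(x,y)$ is *$\varepsilon$-close* if its distance from $(\bar x,\bar y)$ is less than $\varepsilon$.

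**Definition 3.1.** Let $\mathcal D\in\{D,D^\sharp,D^*,D_*\}$.

(i) The multiplier $\bar y$ is *persistently $\mathcal D$-noncritical* if, for some $\varepsilon>0$, the multiplier of every $\varepsilon$-close KKT pair of every $\varepsilon$-perturbation is $\mathcal D$-noncritical for that problem.

(ii) A matrix $P$ is *degenerate* if $\ker P\cap\ker A^\top\ne\{0\}$. The multiplier $\bar y$ is *degenerate* if some $P\in\mathcal J(\bar w)$ is degenerate.

A vector annihilated by a convex combination of positive semidefinite matrices is annihilated by one of them. So $\mathcal J(\bar w)$ may be replaced by $\mathcal P(\bar w)$ in (ii). By Lemma 2.2, degeneracy means that some $e\ne0$ satisfies $A^\top e=0$ and $(0,e)\in D^*[\bar w]$, and $D_*$ may be used here as well. In nonlinear programming, this is the failure of linear independence of the active gradients. A nonunique multiplier is always degenerate: take $e:=y-\bar y$ with $y\in\overline Y\setminus\{\bar y\}$.

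**Example 3.2.** Let $f_0(x):=x_1x_2$, $F(x):=x_1^2/2$, $g:=\delta_{\{0\}}$, and $(\bar x,\bar y):=(0,0)$. All four derivatives coincide, and $\bar y$ is noncritical because $A=0$ and $H$ is nonsingular. For $t\neq0$, the pair $((t,0),0)$ belongs to $M((0,t),-t^2/2)$. Its multiplier is critical, with $d=(0,1)$ and $\eta=-1/t$.

The obstruction is that $\eta$ may escape to infinity. The next lemma takes this into account by means of the form

$$\Psi(d,\zeta,\eta):=\langle Hd,d\rangle+\langle\zeta,\eta\rangle .$$

**Lemma 3.3.** The multiplier $\bar y$ is persistently $\mathcal D$-noncritical if and only if, for some $\varepsilon>0$, the system

$$\|\zeta-Ad\|<\varepsilon,\qquad\|Hd+A^\top\eta\|<\varepsilon(1+\|\eta\|),\qquad|\Psi(d,\zeta,\eta)|<\varepsilon\tag{3.1}$$

has no solution with $\|d\|=1$, $(\zeta,\eta)\in\mathcal D[w]$, and $w\in W_\varepsilon$.

*Proof.* Suppose that $\tilde Hd+\tilde A^\top\eta=0$, $\zeta=\tilde Ad$, and $\|d\|=1$. Then $\Psi=\langle(H-\tilde H)d,d\rangle$, so (3.1) holds once $(\tilde H,\tilde A)$ is close to $(H,A)$. This proves sufficiency.

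Conversely, let (3.1) have a solution. Put $b:=-Hd-A^\top\eta$, $b^\perp:=b-\langle b,d\rangle d$, and

$$E:=(\zeta-Ad)d^\top+\frac{\eta\,(b^\perp)^\top}{1+\|\eta\|^2},\qquad s:=b-E^\top\eta=-\Psi d+\frac{b^\perp}{1+\|\eta\|^2}.$$

The symmetric matrix $G:=sd^\top+ds^\top-\langle s,d\rangle dd^\top$ satisfies $Gd=s$. Both $E$ and $G$ have norm $O(\varepsilon)$, and

$$(A+E)d=\zeta,\qquad(H+G)d+(A+E)^\top\eta=0 .$$

Let $(z,y)\in\Gamma$ have the parameter $w$, and set $\tilde F(x):=F(x)+z-\bar z+E(x-\bar x)$. Add to $f_0$ a quadratic function which makes $(\bar x,y)$ a KKT pair with Lagrangian Hessian $H+G$. The multiplier $y$ is then $\mathcal D$-critical, and the perturbation tends to zero with $\varepsilon$. ∎

Since the inequalities in (3.1) are strict, persistent $D$- and $D^\sharp$-noncriticality are the same.

We now introduce the two definiteness conditions. Condition $(\Psi^+)$, respectively $(\Psi^-)$, requires constants $c,\rho>0$ such that

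$$\pm\Psi(d,z-z',y-y')\ \ge\ c\|d\|^2-\rho\|z-z'-Ad\|^2\tag{3.2}$$

holds with the respective sign for all $d$ near $0$ and all $(z,y),(z',y')\in\Gamma$ near $(\bar z,\bar y)$.

To relate them to the problem, take $\varepsilon$-close pairs $(x,y)\in\tilde M(v,u)$ and $(x',y')\in\tilde M(v',u')$ of an $\varepsilon$-perturbation. Put

$$d:=x-x',\qquad\eta:=y-y',\qquad\zeta:=\tilde F(x)+u-\tilde F(x')-u'.$$

As $\varepsilon\downarrow0$, we have $v-v'=Hd+\tilde F'(x')^\top\eta+o(1)\|d\|$ and $\tilde F(x)-\tilde F(x')=\tilde F'(x')d+O(\|d\|^2)$ uniformly. Since $\eta\to0$, this gives

$$\langle v-v',d\rangle+\langle u-u',\eta\rangle=\Psi(d,\zeta,\eta)+o(1)\|d\|^2,\qquad u-u'=\zeta-Ad+o(1)\|d\| .\tag{3.3}$$

We also need the reduced forms

$$Q_P(d):=\langle Hd,d\rangle+q_P(Ad)\quad\text{on}\quad S_P:=A^{-1}(\operatorname{rge}P).$$

Because $S_P^\perp=A^\top\ker P$, they have the following property.

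**(R)** If $d\in S_P$ is $Q_P$-orthogonal to $S_P$, then $Hd+A^\top\eta=0$ for some $\eta\in(P^\dagger-I)Ad+\ker P$, and $(Ad,\eta)\in L_P$.

Finally, recall that the *strong variational sufficient condition* [18] asks that, for some $r>0$, the function

$$\varphi_r(x,u):=f_0(x)+g(F(x)+u)+\tfrac r2\|u\|^2$$

be variationally strongly convex at $(\bar x,0)$ for $(0,\bar y)$. This function is subdifferentially continuous. By [17], the condition therefore means that $\partial\varphi_r$ has a strongly monotone graphical localization around that point.

**Lemma 3.4.**

(a) Condition $(\Psi^+)$ is equivalent to the strong variational sufficient condition.

(b) Condition $(\Psi^+)$ holds if and only if $Q_P$ is positive definite for all $P\in\mathcal J(\bar w)$.

(c) Condition $(\Psi^-)$ implies strict complementarity, i.e., $\bar y\in\operatorname{ri}\partial g(\bar z)$.

Part (b) is a form of the bundle criterion in [18]. We include a proof in the present notation.

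*Proof.* (a) The subgradients of $\varphi_r$ at $(x,u)$ are the pairs $(v,y+ru)$ with $(x,y)\in M(v,u)$. The claim thus follows from (3.3). To obtain (3.2) from strong monotonicity, take $x:=\bar x+d$, $x':=\bar x$, $u:=z-F(x)$, and $u':=z'-\bar z$.

(b) Necessity follows from (3.2) by taking difference quotients at points of $O$ and passing to the limit.

Conversely, there are $c,\rho>0$ such that

$$\langle Hd,d\rangle+q_P(\zeta)+\rho\|\zeta-Ad\|^2\ge c\|d\|^2$$

for all $d$ and $\zeta$ and all $P=\pi'(w)$ with $w\in O$ near $\bar w$. Otherwise, nonnegativity and lower semicontinuity of $q$ would give $P\in\mathcal J(\bar w)$ and a unit vector $d\in S_P$ with $Q_P(d)\le0$.

Consider the Lipschitz mapping $z+y/\rho\mapsto y$, $(z,y)\in\Gamma$. On the open set of full measure which corresponds to $O$, its Jacobian $B=(I-P)(P+(I-P)/\rho)^{-1}$ is symmetric with eigenvalues in $[0,\rho]$. Choosing $(\zeta,\eta)\in L_P$ with $\zeta+\eta/\rho=Ad$ in the inequality above yields $H+A^\top BA\succeq cI$.

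These properties of $B$ survive averaging. Hence, as in (2.1), the difference $(\zeta,\eta)$ of two points of $\Gamma$ near $(\bar z,\bar y)$ satisfies $\eta=B\omega$, where $\omega:=\zeta+\eta/\rho$ and $B$ has the same properties. Now $(\Psi^+)$ follows from

$$\langle\zeta,\eta\rangle+\rho\|\zeta-Ad\|^2-\langle BAd,Ad\rangle=\langle(\rho I-B)(\omega-Ad),\omega-Ad\rangle\ge0 .$$

(c) Let $y'\in\partial g(\bar z)$ be close to $\bar y$. By Minty's theorem, there is $(z,y)\in\Gamma$ near $(\bar z,\bar y)$ with $y+2\rho\zeta=2\bar y-y'$, where $\zeta:=z-\bar z$. Monotonicity and (3.2) with $d=0$ give

$$2\rho\|\zeta\|^2\le2\langle\zeta,y-\bar y\rangle+2\rho\|\zeta\|^2=\langle\zeta,y-y'\rangle\le\rho\|\zeta\|^2 .$$

Thus $\zeta=0$ and $2\bar y-y'\in\partial g(\bar z)$, which proves the claim. ∎

### 3.2 Characterizing persistent noncriticality

**Theorem 3.5.** Let Assumption 2.1 hold. Suppose that $\bar y$ is degenerate or that $\bar x$ is a local minimizer of (CP). Then the following statements are equivalent.

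(a) The multiplier $\bar y$ is persistently $D^*$-noncritical.

(b) The multiplier $\bar y$ is persistently $D_*$-noncritical.

(c) There is $\varepsilon>0$ such that, for each $\varepsilon$-perturbation, all $\varepsilon$-close KKT pairs have the same primal component.

(d) There are $\varepsilon,\kappa>0$ such that, for each $\varepsilon$-perturbation, all $\varepsilon$-close pairs $(x,y)\in\tilde M(v,u)$ and $(x',y')\in\tilde M(v',u')$ with $\|u\|,\|u'\|<\varepsilon$ satisfy

$$\|x-x'\|^2\le\kappa\big(\|v-v'\|^2+\|u-u'\|^2+\|u-u'\|\,\|y-y'\|\big).\tag{3.4}$$

(e) At least one of the conditions $(\Psi^+)$ and $(\Psi^-)$ holds.

If, in addition, $\overline Y=\{\bar y\}$ or $\bar y\notin\operatorname{ri}\partial g(\bar z)$, then these statements are equivalent to the strong variational sufficient condition.

The main implication is (a) ⟹ (e). We shall propagate positive definiteness of $Q_P$ through the connected set $\mathcal P_0$. This requires a starting point, and it can break down only at a degenerate matrix. The next two results address these issues in turn.

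**Lemma 3.6.** Let $\bar x$ be a local minimizer, and let $\bar y$ be nondegenerate. Then $Q_P$ is positive semidefinite for some $P\in\mathcal J(\bar w)$.

*Proof.* Adding $\|x-\bar x\|^4$ to $f_0$, we may assume that the minimizer is strict. Since $\overline Y=\{\bar y\}$, we have $N_{\operatorname{dom}g}(\bar z)\cap\ker A^\top=\{0\}$. This is Robinson's condition for the system $(F(x)+u,\alpha)\in\operatorname{epi}g$. By [16], there are points $x_u\to\bar x$ with $g(F(x_u)+u)\le g(\bar z)+o(1)$ as $u\to0$.

Consequently, the minimizers of $f_0+g(F(\cdot)+u)-\langle v,\cdot\rangle$ over a fixed small closed ball around $\bar x$ tend to $\bar x$ as $(v,u)\to0$. By the same qualification condition, they possess multipliers, and these are bounded. The multipliers therefore tend to $\bar y$.

In the coordinates $(x,w)$, the perturbed KKT system reads $\Phi(x,w)=(v,u)$, where

$$\Phi(x,w):=\big(\nabla_x\mathcal L(x,w-\pi(w)),\ \pi(w)-F(x)\big).\tag{3.5}$$

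This mapping is locally Lipschitz, so it sends $\mathbb R^n\times(\mathbb R^m\setminus O)$ to a null set. Choosing $(v_j,u_j)\to0$ outside that null set, we obtain local minimizers $x_j\to\bar x$ with multipliers $y_j$ and parameters $O\ni w_j\to\bar w$. Let $H_j$ and $A_j$ be the associated matrices. We may assume that $P_j:=\pi'(w_j)\to P\in\mathcal J(\bar w)$.

By nondegeneracy, $(d,\xi)\mapsto Ad-P\xi$ is surjective. For large $j$, each $(d,\xi)$ with $A_jd=P_j\xi$ is therefore the initial velocity of a $C^1$ curve $(x(t),w(t))$ through $(x_j,w_j)$ on which $\pi(w)-F(x)=u_j$. Let $(z(t),y(t))\in\Gamma$ correspond to $w(t)$. The subgradient inequalities give $\frac{d}{dt}g(z(t))=\langle y(t),\dot z(t)\rangle$. So the perturbed objective changes along the curve by

$$\tfrac{t^2}{2}\big(\langle H_jd,d\rangle+\langle P_j\xi,\xi-P_j\xi\rangle\big)+o(t^2),$$

and the bracket is nonnegative. By surjectivity, the subspaces $\{A_jd=P_j\xi\}$ converge to $\{Ad=P\xi\}$. The claim follows. ∎

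Under (a), Lemmas 2.3(b) and 3.3 provide $\varepsilon>0$ with the following property.

**(G)** System (3.1) has no solution with $\|d\|=1$, $(\zeta,\eta)\in L_P$, and $P\in\mathcal P_\varepsilon$.

Here we used that (3.1) is invariant under a change of sign of $(d,\zeta,\eta)$ and consists of strict inequalities.

The following rigidity statement is the core of the proof. One degenerate matrix whose reduced form is not positive definite determines the structure of $g$ on a whole neighborhood. The flat fibers in Step 3 are a nonsmooth version of those of Hartman and Nirenberg [10].

**Proposition 3.7.** Assume (G). Let $\bar P\in\mathcal P_0$ be degenerate, and suppose that $Q_{\bar P}$ is not positive definite. Then $(\Psi^-)$ holds, and $\overline Y$ is not a singleton.

*Proof.* We start with a consequence of (G). Let $P\in\mathcal P_\varepsilon$ have a unit vector $e\in\ker P$ with $\|A^\top e\|<\varepsilon$. Adding a large multiple of $e$ to $\eta$ keeps $(\zeta,\eta)$ in $L_P$, does not change $\langle\zeta,\eta\rangle$, and makes the second inequality of (3.1) true. Hence

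$$|\langle Hd,d\rangle+q_P(\zeta)|\ge\varepsilon\quad\text{whenever }\|d\|=1,\ \zeta\in\operatorname{rge}P,\ \|\zeta-Ad\|<\varepsilon.\tag{3.6}$$

Fix a unit vector $\bar d\in S_{\bar P}$ with $Q_{\bar P}(\bar d)\le0$, and set

$$a:=A\bar d,\qquad\tau:=-\langle H\bar d,\bar d\rangle,\qquad k:=\operatorname{rank}\bar P<m,\qquad\bar\Pi:=\Pi_{\bar P}.$$

Since $\bar\Pi a=0$ and $\bar P$ is degenerate, there is $\delta\in(0,1)$ with the following property. If $\|\Pi_P-\bar\Pi\|\le\delta$, then $\|\Pi_Pa\|\le\varepsilon/2$, and $\ker P$ contains a unit vector $e$ with $\|A^\top e\|<\varepsilon$. Define

$$\mathcal G:=\{P\in\mathcal P_\varepsilon\mid\|\Pi_P-\bar\Pi\|\le\delta,\ q_P(a-\Pi_Pa)\le\tau\},$$

and let $\mathcal G'$ consist of those $P\in\mathcal G$ with $\|\Pi_P-\bar\Pi\|<\delta$. All members of $\mathcal G$ have rank $k$, and $\bar P\in\mathcal G'$.

*Step 1: $\mathcal G$ is compact, and $\mathcal G'$ is open relative to $\mathcal P_\varepsilon$.*

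Let $P\in\mathcal G$ and $\zeta_0:=a-\Pi_Pa$. The convex set $\{\zeta\in\operatorname{rge}P\mid\|\zeta-a\|<\varepsilon\}$ contains $\zeta_0$, and $|q_P-\tau|\ge\varepsilon$ holds on it by (3.6). Therefore $q_P\le\tau-\varepsilon$ on the whole set. The parallelogram law gives $q_P(h)\le\tau$ for all $h\in\operatorname{rge}P$ with $\|h\|<\varepsilon/2$. So the nonzero eigenvalues of $P$ are at least

$$\beta:=(1+4\tau/\varepsilon^2)^{-1}.$$

Since $\Pi_P$ and $P^\dagger$ are continuous on matrices of fixed rank, $\mathcal G$ is compact.

Next, all members of $\mathcal P_\varepsilon$ near $P$ have rank $k$. Suppose instead that $\mathcal P_\varepsilon\ni P_j\to P$ with $\operatorname{rank}P_j>k$. Let $V_j$ be the spectral subspace of the $m-k$ smallest eigenvalues of $P_j$. Then $V_j\to\ker P$, and the norms $\lambda_j$ of $P_j|_{V_j}$ are positive and tend to zero.

Take $e\in\ker P$ as above. Choose unit vectors $e_j\in V_j$ with $e_j\to e$ and $P_je_j\ne0$, as well as $\xi_j\in V_j^\perp$ with $\xi_j\to P^\dagger\zeta_0$. The element $(\zeta_j,\eta_j)\in L_{P_j}$ generated by $\xi_j+s_je_j$ satisfies

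$$\langle\zeta_j,\eta_j\rangle=\langle P_j\xi_j,\xi_j-P_j\xi_j\rangle+s_j^2\mu_j,\qquad\mu_j:=\langle P_je_j,e_j-P_je_j\rangle\in(0,\lambda_j].$$

The first term tends to $q_P(\zeta_0)\le\tau-\varepsilon$. So we can choose $s_j>0$ such that $\langle\zeta_j,\eta_j\rangle=\tau$. Then $s_j\to\infty$ and

$$\|s_jP_je_j\|^2\le s_j^2\mu_j\,\lambda_j/(1-\lambda_j)\to0 .$$

Thus $\zeta_j\to\zeta_0$, $\eta_j/s_j\to e$, and $\Psi(\bar d,\zeta_j,\eta_j)=0$, which contradicts (G).

Local constancy of the rank and the margin $q_P(\zeta_0)\le\tau-\varepsilon$ show that $\mathcal G'$ is relatively open.

*Step 2: if $w\in W_\varepsilon$ is a wall point and $P\in\mathcal P(w)\cap\mathcal G'$, then $\nu\perp\ker P$, and all members of $\mathcal P(w)$ belong to $\mathcal G'$ and have the kernel $\ker P$.*

For small $t\ne0$ of a suitable sign, $P+t\nu\nu^\top$ lies in $\mathcal P(w)$ and so has rank $k$. This forces $\nu\in\operatorname{rge}P$. Hence all members of the segment $\mathcal P(w)$ vanish on $\ker P$. By Step 1, $\mathcal P(w)\cap\mathcal G'$ is both open and closed in this segment.

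*Step 3: for each $w$ in the open set $O':=\{w\in O\cap W_\varepsilon\mid\pi'(w)\in\mathcal G'\}$, the mapping $\pi$ is constant on $(w+\ker\pi'(w))\cap W_\varepsilon$.*

Let $Z$ consist of all $z$ such that $\dim(\pi^{-1}(z)\cap\Sigma)\ge m-k-1$, together with the images of those wall points at which the restriction of $\pi$ to the wall has rank less than $k$. By (D3) and (D4), $\dim Z<k$. As $\pi$ has constant rank $k$ on $O'$, the points with $\pi(w)\notin Z$ are dense in $O'$. By continuity, it suffices to treat such a point.

Put $z:=\pi(w)$ and $V:=\ker\pi'(w)$. The fiber $C:=\pi^{-1}(z)=z+\partial g(z)$ is closed and convex. By the constant rank theorem, it is a manifold with tangent space $\ker\pi'(w')$ near each $w'\in C\cap O'$. Consequently, the affine hull of $C$ is $w+V$, and each such $w'$ lies in $\operatorname{ri}C$ and satisfies $\ker\pi'(w')=V$. In particular, $C\cap O'$ is open relative to

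$$X:=\big((w+V)\cap W_\varepsilon\big)\setminus(C\cap\Sigma).$$

The set $X$ is connected, because $\dim(C\cap\Sigma)\le\dim V-2$.

Let $w'\in X$ be a limit of points of $C\cap O'$. Then $w'\in C\setminus\Sigma$, and $\mathcal P(w')$ contains a member of $\mathcal G$ with kernel $V$. This member belongs to $\mathcal G'$. If $w'$ were a wall point, Step 2 would give $V\subset\nu^\perp$. The restriction of $\pi$ to the wall would then have rank $k-1$ at $w'$, contrary to $z\notin Z$. So $w'\in O'$.

Thus $C\cap O'$ is also closed in $X$, and $X\subset C$. Taking closures proves the claim.

*Step 4: the structure extends to a neighborhood of $\bar w$.*

Suppose that $\pi$ is constant on the segment with endpoints $w\pm Rv$, where $\|v\|=1$. Monotonicity between $w+h$ and these endpoints gives

$$R\,|\langle v,\pi(w+h)-\pi(w)\rangle|\le\langle h,\pi(w+h)-\pi(w)\rangle\le\|h\|^2\quad\text{for all }h.\tag{3.7}$$

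From now on, let $R:=\varepsilon/2$. By Step 3, (3.7) applies to all $w\in O'\cap W_R$ and all unit vectors $v\in\ker\pi'(w)$.

Assume that $\pi$ is $C^2$ near such a point. Then the Hessian of $\langle v,\pi\rangle$ at $w$ has norm at most $2/R$. Write $P=\pi'$ and $\Pi=\Pi_P$, and denote derivatives in the direction $h$ by a dot. We obtain $\|\dot P\Pi\|\le2\|h\|/R$. Differentiating $P\Pi=0$ and $\Pi^2=\Pi$ yields

$$P\dot\Pi=-\dot P\Pi,\qquad\dot\Pi=(I-\Pi)\dot\Pi+\dot\Pi(I-\Pi).$$

With the eigenvalue bound from Step 1, this gives

$$\|\dot\Pi\|\le K\|h\|,\qquad K:=4/(\beta R).\tag{3.8}$$

Choose $r\in(0,R)$ with $2Kr<\delta/2$. Since $\bar P\in\mathcal P_0\cap\mathcal G'$, Steps 1 and 2 provide a nonempty open set $O_1\subset O'\cap W_r$ on which $\|\Pi-\bar\Pi\|<\delta/2$. By (D1) and (D5), almost every segment from a point of $O_1$ to a point of $W_r$ misses $\Sigma$, and $\pi$ is $C^2$ near all but finitely many of its points.

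Follow such a segment for as long as $\mathcal P(w)\subset\mathcal G'$. This is an open condition. While it holds, $\Pi$ is well defined and continuous by Steps 1 and 2, and it is $K$-Lipschitz by (3.8). Hence $\|\Pi-\bar\Pi\|\le\delta/2+2Kr<\delta$. At the end of such a piece, $\mathcal P(w)$ therefore meets $\mathcal G'$, and Step 2 gives $\mathcal P(w)\subset\mathcal G'$. So the condition holds along the entire segment.

By density, compactness of $\mathcal G$, the same bound on $\|\Pi-\bar\Pi\|$, and Step 2, we have $\mathcal P(w)\subset\mathcal G'$ for all $w\in W_r\setminus\Sigma$. Applying (3.8) along almost all segments in $W_r$, we see that $\Pi$ extends to a $K$-Lipschitz mapping on $W_r$. Let $V(w)$ be the range of $\Pi(w)$. Passing to limits yields two facts.

(i) We have $\mathcal P_0\subset\mathcal G$, and all members of $\mathcal P_0$ have the kernel $V(\bar w)=\ker\bar P$.

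(ii) For every $w\in W_r$, the mapping $\pi$ is constant on $w+(V(w)\cap R\mathbb B)$.

By (ii), $\bar y+e\in\overline Y$ for all small $e\in\ker\bar P\cap\ker A^\top$. So $\overline Y$ is not a singleton.

*Step 5: condition $(\Psi^-)$ holds.*

By (i), every $P\in\mathcal P_0$ is degenerate and satisfies $Q_P(\bar d)\le0$. By (3.6), $Q_P$ has no nontrivial zero, so it is negative definite. Since $q_P$ is convex in $P$, the same is true for all $P\in\mathcal P(\bar w)$. All these matrices have the range $U:=\operatorname{rge}\bar P$.

Suppose that $(\Psi^-)$ fails. Then there are vectors $d_j$ and parameters $w_j,w_j'\to\bar w$ whose points in $\Gamma$ have differences $(\zeta_j,\eta_j)$ with

$$\Psi(d_j,\zeta_j,\eta_j)>-\tfrac1j\|d_j\|^2+j\|\zeta_j-Ad_j\|^2 .\tag{3.9}$$

As $V(w_j)\to U^\perp$, there are $v_j\in V(w_j)$ with $v_j\to0$ and $h_j:=w_j+v_j-w_j'\in U$. By (ii) and (2.1),

$$\zeta_j=\pi(w_j+v_j)-\pi(w_j')=P_jh_j,$$

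where $P_j\to P\in\mathcal P(\bar w)$ along a subsequence. Estimate (3.7), applied at $w_j+v_j$ with radius $R/2$, gives $|\langle\zeta_j,v_j\rangle|\le(2/R)\|v_j\|\|h_j\|^2$. Since $\eta_j=h_j-v_j-\zeta_j$, it follows that

$$\langle\zeta_j,\eta_j\rangle=\langle P_jh_j,h_j-P_jh_j\rangle+o(\|h_j\|^2).$$

By (3.9), $(d_j,h_j)\ne0$. Divide (3.9) by $\|(d_j,h_j)\|^2$ and pass to a subsequence. We obtain a nonzero pair $(d,h)\in\mathbb R^n\times U$ with $Ph=Ad$ and $Q_P(d)\ge0$. Negative definiteness gives $d=0$. Then $h=0$, because $P$ is injective on $U$. This contradiction completes the proof. ∎

*Proof of Theorem 3.5.*

**(a) ⟹ (e).** Property (G) holds. If $Q_P$ fails to be positive definite for some degenerate $P\in\mathcal P_0$, Proposition 3.7 gives $(\Psi^-)$. So assume that the set

$$\mathcal P_+:=\{P\in\mathcal P_0\mid Q_P\text{ is positive definite}\}$$

contains all degenerate members of $\mathcal P_0$. By (R) and (G), $Q_P$ is nonsingular for every $P\in\mathcal P_0$. Thus $P\in\mathcal P_+$ as soon as $Q_P$ is positive semidefinite.

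The set $\mathcal P_+$ is nonempty. This follows from the present assumption if $\bar y$ is degenerate, and from Lemma 3.6 otherwise. It is open in $\mathcal P_0$ by lower semicontinuity of $q$.

To see that it is closed, let $\mathcal P_+\ni P_j\to P$. If $P$ is degenerate, there is nothing to show. Otherwise, $(d,\xi)\mapsto Ad-P\xi$ is surjective, so the subspaces $\{Ad=P_j\xi\}$ converge to $\{Ad=P\xi\}$. The form $\langle Hd,d\rangle+\langle P_j\xi,\xi-P_j\xi\rangle$ is nonnegative on the former. Hence $Q_P$ is positive semidefinite.

Since $\mathcal P_0$ is connected, $\mathcal P_+=\mathcal P_0$. Lemma 3.4(b) gives $(\Psi^+)$.

**(e) ⟹ (d).** For small $\varepsilon$, (3.2) and (3.3) yield

$$\tfrac c2\|x-x'\|^2\le\|v-v'\|\|x-x'\|+\|u-u'\|\|y-y'\|+2\rho\|u-u'\|^2,$$

and Young's inequality gives (3.4).

**(d) ⟹ (c).** Take $v=v'=0$ and $u=u'=0$.

**(c) ⟹ (b).** Let $\varepsilon$ be as in (c). Suppose that an $\varepsilon/2$-perturbation has an $\varepsilon/2$-close KKT pair $(x,y)$ which violates (1.1) for $D_*$ with some $\eta$ and a unit vector $d$. Then there are $t_j\downarrow0$ and points $(z_j,y_j),(z_j',y_j')\in\Gamma$ tending to $(\tilde F(x),y)$ such that

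$$(z_j-z_j',y_j-y_j')/t_j\to(\tilde F'(x)d,\eta).$$

Put $x_j:=x+t_jd$ and $a_j:=(z_j-z_j'-\tilde F(x_j)+\tilde F(x))/t_j$, so that $a_j\to0$. The mapping

$$F_j:=\tilde F+z_j'-\tilde F(x)+\langle d,\cdot-x\rangle a_j$$

satisfies $F_j(x)=z_j'$ and $F_j(x_j)=z_j$. Let $v_j'$ and $v_j$ be the $x$-gradients of the Lagrangian of $(\tilde f_0,F_j)$ at $(x,y_j')$ and $(x_j,y_j)$. Then $v_j'\to0$, and criticality gives $(v_j-v_j')/t_j\to0$.

Hence there is a quadratic function with gradient $v_j'$ at $x$ and gradient $v_j$ at $x_j$ whose coefficients tend to zero. Subtract it from $\tilde f_0$. For large $j$, this yields an $\varepsilon$-perturbation with the $\varepsilon$-close KKT pairs $(x,y_j')$ and $(x_j,y_j)$, contradicting (c).

**(b) ⟹ (a).** This follows from Lemma 2.2.

Finally, the alternative in which Proposition 3.7 was used entails that $\overline Y$ is not a singleton and, by Lemma 3.4(c), that $\bar y\in\operatorname{ri}\partial g(\bar z)$. Under either additional assumption, (a) therefore implies $(\Psi^+)$, and Lemma 3.4(a) proves the last assertion. ∎

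### 3.3 Discussion

For the unperturbed data, take $x':=\bar x$ and let $y'$ be the projection of $y$ onto $\overline Y$. Then (3.4) gives

$$\|x-\bar x\|^2\le\kappa\big(\|v\|^2+\|u\|^2+\|u\|\operatorname{dist}(y,\overline Y)\big).$$

If the multiplier mapping is calm, this becomes the Lipschitz error bound studied in [1]. Estimate (3.4) itself requires no calmness.

The hypothesis on $(\bar x,\bar y)$ in Theorem 3.5 cannot be dropped. Ma and Sun [14, Section 5] construct a convex semialgebraic set $S\subset\mathbb R^3$ and a function $f_0$ for which $(\nabla f_0+N_S)^{-1}$ has the Aubin property and is locally two-valued. Take $F$ to be the identity and $g:=\delta_S$. Then (c) fails, while (a) holds by the first step in the proof of Corollary 4.1 below.

Condition $(\Psi^-)$ is needed as well, and it cannot be read off from the derivatives at the reference point.

**Example 3.8.** Let $f_0(x):=-x^2$, $F(x):=x^2$, and $(\bar x,\bar y):=(0,0)$. For $g:=\delta_{\{0\}}$ and for $g:=|\cdot|^{3/2}$, all four derivatives at $\bar w$ equal $\{0\}\times\mathbb R$. In both cases, $\bar y$ is degenerate and $(\Psi^+)$ fails. Condition $(\Psi^-)$ holds for the first function. It fails for the second one, as the choice $d=0$ shows.

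The persistent notion given by $D$ and $D^\sharp$ is strictly weaker than those in Theorem 3.5.

**Example 3.9.** Let $f_0(x):=-x^2/2$, $F(x):=(x,-x)$, $g:=\delta_{\mathbb R^2_-}$, and $(\bar x,\bar y):=(0,0)$. Then $\bar x$ is a minimizer and $\bar y$ is degenerate. Every $(\zeta,\eta)\in D[w]$ satisfies $\zeta_i\eta_i=0$ for $i=1,2$, so $\Psi(d,\zeta,\eta)=-d^2$. By Lemma 3.3, $\bar y$ is persistently $D$-noncritical. However, $d=1$ and $\eta=(1,0)$ violate (1.1) for $D^*$.

In the setting of Theorem 3.5, the four derivatives thus produce exactly two persistent notions.

## 4 Consequences

### 4.1 The Aubin property at local minimizers

**Corollary 4.1.** Let Assumption 2.1 hold, and let $\bar x$ be a local minimizer of (CP). Then the following statements are equivalent.

(a) The mapping $M$ has the Aubin property at $((0,0),(\bar x,\bar y))$.

(b) The mapping $M$ has a single-valued Lipschitz localization around this point.

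(c) The multiplier $\bar y$ is nondegenerate, and the strong variational sufficient condition holds.

*Proof.* The graph of $M$ is the preimage of $\{0\}\times\Gamma$ under a $C^1$ submersion. The Mordukhovich criterion [19, Theorem 9.40] therefore turns (a) into

$$Hd+A^\top\eta=0,\ (Ad,\eta)\in D^*[\bar w]\quad\Longrightarrow\quad(d,\eta)=0 .$$

This implies nondegeneracy and hence $\overline Y=\{\bar y\}$. By outer semicontinuity of the limiting normal cone, it remains true after small changes of $H$, $A$, and $\bar w$. So $\bar y$ is persistently $D^*$-noncritical, and Theorem 3.5 gives (c).

Under (c), Theorem 3.5 and nondegeneracy yield the displayed implication with $D_*$ in place of $D^*$. For the mapping (3.5), this means that $0\in D_*\Phi(\bar x,\bar w)(h)$ holds only for $h=0$. By Kummer's inverse function theorem [13], a locally Lipschitz self-mapping of a Euclidean space with this property has a local Lipschitz inverse. This gives (b), which implies (a). ∎

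When $F$ is the identity, this confirms the equivalence of metric regularity and strong metric regularity of the subdifferential at local minimizers, conjectured in [6], for sums of a $C^2$ function and a proper, lsc, convex, definable one.

### 4.2 Nonlinear semidefinite programming

Let $\mathbb R^m$ be a space of symmetric matrices, and let $g$ be the indicator function of the positive semidefinite cone. We work in an eigenbasis of $\bar w$ with eigenvalues $\lambda_i$. Let $I_+$, $I_0$, and $I_-$ index the positive, zero, and negative ones, and label matrix blocks accordingly. Define

$$Q(d):=\langle Hd,d\rangle-2\langle\bar y,(Ad)\bar z^\dagger(Ad)\rangle,$$

$$S^+:=\{d\mid(Ad)_{0-}=0,\ (Ad)_{--}=0\},\qquad S^-:=\{d\in S^+\mid(Ad)_{00}=0\}.$$

Here $\pi$ is the projection onto the cone, and we recall its derivatives from [20]. At a nonsingular diagonal matrix with entries $\lambda_i$, the derivative multiplies the $(i,j)$ entry by

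$$p_{ij}=\frac{\max(\lambda_i,0)+\max(\lambda_j,0)}{|\lambda_i|+|\lambda_j|}.$$

Each $P\in\mathcal P(\bar w)$ acts by the same formula outside the block $I_0\times I_0$ and leaves that block invariant. The wall points are the matrices with a simple zero eigenvalue. At such a point, $\mathcal P(w)$ is obtained by letting the corresponding diagonal factor range over $[0,1]$.

In particular, $\bar y$ is degenerate exactly when $\ker A^\top$ contains a nonzero matrix supported on $(I_0\cup I_-)^2$, i.e., when constraint nondegeneracy fails.

Part (a) of the next theorem addresses the pointwise notions proposed in [1].

**Theorem 4.2.** Let $(\bar x,\bar y)$ be a KKT pair of a nonlinear semidefinite program with $C^2$ data.

(a) The multiplier $\bar y$ is $D^*$-noncritical if and only if it is $D_*$-noncritical, and this holds if and only if

$$Q(d)>0\quad\text{for all nonzero }d\in S^+\text{ which are }Q\text{-orthogonal to }S^-.\tag{4.1}$$

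In this case, all multipliers in $\overline Y$ near $\bar y$ have the same properties.

(b) Suppose that constraint nondegeneracy fails or that $\bar x$ is a local minimizer. Then the statements of Theorem 3.5 hold if and only if $Q$ is positive definite on $S^+$, or $I_0=\emptyset$ and $Q$ is negative definite on $S^+$.

*Proof.* (a) Assume (4.1), and let $Hd+A^\top\eta=0$ with $(Ad,\eta)\in D_*[\bar w]$. By Lemma 2.2, $(Ad,\eta)\in L_P$ for some $P\in\mathcal P(\bar w)$. The block structure of $P$ gives $d\in S^+$, $\langle\eta_{00},(Ad)_{00}\rangle\ge0$, and

$$Q(d,d')+\langle\eta_{00},(Ad')_{00}\rangle=0\quad\text{for all }d'\in S^+,$$

where $Q(\cdot,\cdot)$ is the associated bilinear form. So $d$ is $Q$-orthogonal to $S^-$ and $Q(d)\le0$, whence $d=0$. Thus $\bar y$ is $D_*$-noncritical, and therefore $D^*$-noncritical.

Now let $\bar y$ be $D^*$-noncritical. By (2.3) and (R), $Q_P$ is nonsingular for every $P\in\mathcal P_0$. Write $I_0=\{1,\dots,b\}$, and order the pairs $(i,j)$ with $i\le j\le b$ by decreasing $j$ and then by decreasing $i$.

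For each such pair and each $s\ge0$, the set $\mathcal P_0$ contains the operator whose factors on $I_0\times I_0$ are $0$ at earlier pairs, $1/(1+s)$ at $(i,j)$, and $1$ at later pairs. To see this for $s>0$, replace the zero eigenvalues by

$$\lambda_l:=t^l\ \ (l<j),\qquad\lambda_l:=-\sqrt t\ \ (l>j),\qquad\lambda_j:=\begin{cases}-st^i&\text{if }i<j,\\0&\text{if }i=j,\end{cases}$$

and let $t\downarrow0$. The case $s=0$, and likewise the limiting case of the factor $0$, follows since $\mathcal P_0$ is closed.

Let $S\subset S^+$ be the subspace on which the entries of $Ad$ at the earlier pairs vanish, and put $\ell(d):=(Ad)_{ij}$. Then $Q+s\ell^2$ is nonsingular on $S$ for all $s\ge0$, and $Q$ is nonsingular on $S\cap\ker\ell$. The negative index of the former is therefore independent of $s$, and for large $s$ it equals that of the latter.

Running through all pairs shows that $Q$ is nonsingular on $S^+$ and on $S^-$, with the same negative index. This gives (4.1). If $I_0=\emptyset$, (4.1) is just nonsingularity of $Q$ on $S^+=S^-$.

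For the last claim, let the columns of $N$ span $\ker\bar z$. Then

$$S^-=\{d\mid N^\top(Ad)N=0\},\qquad S^+=\{d\mid\bar y(Ad)N=0\}.$$

The first space does not depend on the multiplier, the second is outer semicontinuous in it, and $Q$ is continuous in it. So the multipliers violating (4.1) form a closed set.

(b) For each $P\in\mathcal J(\bar w)$, we have $S_P\subset S^+$ and $Q_P\ge Q$ on $S_P$. Equality holds in both when $P$ is the identity on the block $I_0\times I_0$, and this operator belongs to $\mathcal J(\bar w)$. By Lemma 3.4(b), $(\Psi^+)$ thus means that $Q$ is positive definite on $S^+$, as was first shown in [21].

Condition $(\Psi^-)$ implies $I_0=\emptyset$ by Lemma 3.4(c). Taking difference quotients at $\bar w$ in (3.2) then shows that $Q$ is negative definite on $S^+$.

Conversely, assume these two properties. Then $\pi$ is $C^1$ with constant rank near $\bar w$. If statement (a) of Theorem 3.5 failed, there would be $(H_j,A_j,P_j)\to(H,A,\pi'(\bar w))$, with $P_j$ of that rank, and unit vectors $d_j$ such that

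$$A_jd_j\in\operatorname{rge}P_j,\qquad\langle H_jd_j,d_j\rangle+q_{P_j}(A_jd_j)=0 .$$

In the limit, $Q$ would have a nontrivial zero on $S^+$, a contradiction. ∎

## 5 Conclusions

For convex definable outer functions, we have determined the persistently $D^*$- and $D_*$-noncritical multipliers at all degenerate KKT pairs and at all local minimizers. Apart from one concave situation, these robust forms of noncriticality amount to strong variational sufficiency. In semidefinite programming, the two notions already agree pointwise, and they pass to neighboring multipliers.

Two questions remain open. Our proof of the implication (a) ⟹ (e) in Theorem 3.5 uses definability to connect the Jacobians of the proximal mapping and to extend its flat fibers, and we do not know whether the implication holds for every convex $g$. We also do not know whether the pointwise equivalence in Theorem 4.2(a) extends to all $C^2$-decomposable functions.
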